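# The $\kappa^{2/3}$ Barrier: Worst-Case Rates for Optimization in Subspaces of Past Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the convergence rate of a subspace method depends on what it stores. On smooth strongly convex functions with condition number $\kappa$, minimization over the span of the last $m$ gradients needs, in the worst case, $\Theta(\kappa/m+\kappa^{2/3})$ iterations per digit of accuracy. A sliding window of gradients thus accelerates without momentum, restarts or problem constants, but no window length reaches the order $\sqrt\kappa$. If $p-1<m$ past steps are added, the order is $\kappa/m+(\kappa^2/p)^{1/3}+\sqrt\kappa$. For the subspace Newton method AdaSub with unit steps, the exact worst-case asymptotic factor is $((\kappa-1)/(\kappa+m))^2$ for $m$ up to about $(6\kappa)^{1/3}$. We also give upper bounds for damped, stochastic and non-convex settings.

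## I. Introduction

Second-order information is affordable in high dimension if it is only needed on a small subspace. AdaSub, proposed by Galvão da Mata and Andersen [1], takes a Newton step on the span of the $m$ most recent gradients. Its authors ask how the dimension $m$ affects the method and suggest adding previous search directions. The rate stated in [1] does not depend on $m$. Its proof also treats the subspace as independent of the current gradient, which it is not, and we make no use of it.

The extreme cases are understood. For $m=1$, exact minimization is steepest descent, which has the Kantorovich factor $((\kappa-1)/(\kappa+1))^2$ [2]. With unlimited memory, it is an optimal method for smooth convex minimization [3]. Nemirovski's method and SESOP [4], [5] accelerate by storing an anchor point and an accumulated gradient. The Krylov method of [6] improves with the subspace dimension, but builds a new subspace at every iteration.

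The closest work is that of Kuruzov, Dorofeev and Gasnikov [7], who study windows of $m$ gradients *and* $m$ steps. They prove a lower bound $\Omega(\kappa/m)$ for $\kappa\gtrsim m^2$, and they show that such a window attains the order $\sqrt\kappa$ once $m\ge1.39\sqrt\kappa$. Their upper bound needs a momentum vector, built from past steps, to lie in the subspace. A sliding window of gradients need not contain even the previous step, and we know of no earlier upper bound for it that improves with $m$.

Our contributions are as follows:

1. For exact minimization over $m$ gradients and $p-1$ past steps, $1\le p\le m$, we prove matching upper and lower bounds of order
$$\frac{\kappa}{m}+\Big(\frac{\kappa^2}{p}\Big)^{1/3}+\sqrt\kappa \tag{1}$$
on the number of iterations per digit (Theorems 1 and 2). The upper bound for general $(m,p)$ and the middle term of the lower bound are new.
2. We find the exact worst-case asymptotic factor of AdaSub for $m\lesssim(6\kappa)^{1/3}$, and its exact limit as $m\to\infty$ (Theorem 3).
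3. We show that the speedup survives damping, inexact Hessians and sufficiently small gradient noise (Theorem 4).
4. For non-convex functions, we show that a regularized AdaSub finds an $\epsilon$-stationary point in $O(\epsilon^{-2}/m+\epsilon^{-15/8})$ iterations (Theorem 5).

## II. Subspace Minimization with a Sliding Window

Let $g_k$ and $H_k$ be the gradient and Hessian of $f\colon\mathbb R^n\to\mathbb R$ at $w_k$. They are exact except in Section IV-A. Given a subspace $S_k$ with orthonormal basis $V_k$, the AdaSub iteration is
$$w_{k+1}=w_k+\eta d_k,\qquad d_k=-V_k(V_k^TH_kV_k+\alpha_kI)^{-1}V_k^Tg_k. \tag{2}$$
For $\mu$-strongly convex problems we take $\alpha_k=0$. This is the choice made in [1] when the eigenvalue threshold is at most $\mu$.

### A. Subspace Selection

Write $s_k=w_{k+1}-w_k$. For integers $m,p\ge1$, let
$$S_k^{m,p}=\operatorname{Span}(g_k,\dots,g_{k-m+1},\ s_{k-1},\dots,s_{k-p+1}).$$
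Vectors with negative index are omitted, so every run starts with an empty memory. AdaSub uses $S_k^{m,1}$, which stores no steps.

### B. Exact Subspace Steps

We also consider the iteration
$$w_{k+1}=\arg\min\{f(w): w\in w_k+S_k\}, \tag{3}$$
which on strongly convex quadratics coincides with (2) for $\eta=1$. It is characterized by $s_k\in S_k$ and $g_{k+1}\perp S_k$. If $S_k\supseteq S_k^{m,p}$ for all $k$, then
$$g_j^Tg_i=0\quad(1\le j-i\le m),\qquad g_j^T(w_j-w_i)=0\quad(0\le j-i\le p). \tag{4}$$

## III. Analysis

**Assumption 1.** *The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\kappa=L/\mu>1$.*

Let $w^\star$ be the minimizer, $F(w)=f(w)-f(w^\star)$ and $F_k=F(w_k)$. Assumption 1 gives the standard inequalities
$$f(w')-f(w)-\nabla f(w)^T(w'-w)\ge\max\Big\{\frac\mu2\|w'-w\|^2,\ \frac1{2L}\|\nabla f(w')-\nabla f(w)\|^2\Big\}. \tag{5}$$

### A. Upper Bound

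Orthogonal gradients have a small average, as in Nemirovski's argument [4], [5]. That argument also needs a common anchor point, which a sliding window lacks. We replace the anchor by a bound on the distance travelled: if $f$ decreases little over a window, then strong convexity keeps the iterates close together.

**Lemma 1.** *Let Assumption 1 hold. Suppose that the points $y_1,\dots,y_r$ and $z_1,\dots,z_r$ satisfy $\sum_{j<r}\|z_{j+1}-z_j\|\le\ell$ and, for all $j$,*
$$\nabla f(y_j)^T(y_j-z_j)=0,\qquad \|y_j-z_r\|\le\ell,\qquad \Big\|\sum_{i\le j}\nabla f(y_i)\Big\|\le\Gamma .$$
*Then $\sum_jF(y_j)\le \Gamma^2/(2\mu r)+2\Gamma\ell$.*

*Proof.* Let $G_j=\sum_{i\le j}\nabla f(y_i)$, and let $\bar y$ be the mean of the $y_j$. By (5),
$$F(y_j)\le\nabla f(y_j)^T(z_j-w^\star)-\tfrac\mu2\|y_j-w^\star\|^2.$$
Summation by parts and Jensen's inequality give
$$\sum_jF(y_j)\le\sum_{j<r}G_j^T(z_j-z_{j+1})+G_r^T(z_r-\bar y)+G_r^T(\bar y-w^\star)-\frac{\mu r}2\|\bar y-w^\star\|^2 .$$
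Each of the first two terms is at most $\Gamma\ell$. The last two together are at most $\Gamma^2/(2\mu r)$. ∎

**Theorem 1.** *Under Assumption 1, iteration (3) with any subspaces $S_k\supseteq S_k^{m,p}$ satisfies, for all $k\ge0$,*
$$F_k\le e^{1-k/T}F_0,\qquad T=\frac{\kappa}{2(m+1)}+4\Big(\frac{\kappa^2}{p}\Big)^{1/3}+6\sqrt\kappa .$$

*Proof.* By (4) and (5),
$$F_j-F_{j+1}\ge\frac{\|g_j\|^2+\|g_{j+1}\|^2}{2L},\qquad F_i-F_j\ge\frac\mu2\|w_i-w_j\|^2\quad(0\le j-i\le p). \tag{6}$$
Put $\Psi_j=F_j-\|g_j\|^2/(2L)$. The first inequality gives
$$F_{j+1}\le\Psi_j\le F_j,\qquad \Psi_j-\Psi_{j+1}\ge\|g_{j+1}\|^2/L. \tag{7}$$

Fix $k\ge0$ and $1\le r\le m+1$. Let $y_j=w_{k+j}$ for $1\le j\le r$, and let $D=\Psi_k-\Psi_{k+r}$. The gradients at the $y_j$ are mutually orthogonal. By (7), their partial sums have norm at most $\Gamma=\sqrt{LD}$.

Divide the window into $J=\lceil r/p\rceil$ consecutive blocks of at most $p$ points. Let $z_j$ be the first point of the block containing $y_j$. Then $\nabla f(y_j)^T(y_j-z_j)=0$ by (4).

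Consider a polygonal path through window points with increasing indices, having at most $J$ edges and index gaps at most $p$. Since $F_{k+1}-F_{k+r}\le D$, the second inequality in (6) and Cauchy–Schwarz bound its length by $\ell=\sqrt{2JD/\mu}$. The first points of the blocks form such a path, and each $y_j$ is joined to $z_r$ by such a path. Lemma 1 therefore yields
$$r\Psi_{k+r}\le\sum_jF(y_j)\le\Big(\frac{\kappa}{2r}+\sqrt{8\kappa J}\Big)D .$$
Rearranging, we obtain
$$\Psi_{k+r}\le\Big(1-\frac r{T_r}\Big)\Psi_k,\qquad T_r=\frac\kappa{2r}+\sqrt{8\kappa J}+r. \tag{8}$$
As $\Psi_j$ is nonincreasing, we get $F_k\le\Psi_{k-1}\le e^{-(k-r)/T_r}F_0\le e^{1-k/T_r}F_0$ for $k\ge1$.

Finally, choose $r=\min\{m+1,\lceil(\kappa p)^{1/3}\rceil,\lceil\sqrt\kappa\rceil\}$ and write $A=(\kappa^2/p)^{1/3}$. Then $J\le(\kappa p)^{1/3}/p+1$, and
$$\frac\kappa r\le\frac{\kappa}{m+1}+A+\sqrt\kappa,\qquad\sqrt{\kappa J}\le A+\sqrt\kappa,\qquad r\le2\sqrt\kappa .$$
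Hence $T_r\le T$. ∎

### B. Lower Bound

We use the interpolation theorem [8, Theorem 4], in the countable form of [7, Lemma 3.4]. It states that bounded countable data $(w_i,g_i,f_i)$ are the points, gradients and values of a function satisfying Assumption 1 if, for all $i,j$,
$$D_{ij}:=f_i-f_j-g_j^T\Delta w\ \ge\ \frac\mu2\|\Delta w\|^2+\frac{\|\Delta g-\mu\Delta w\|^2}{2(L-\mu)}, \tag{9}$$
where $\Delta w=w_i-w_j$ and $\Delta g=g_i-g_j$.

**Theorem 2.** *Let $1\le p\le m$, $\kappa\ge17$ and*
$$\tau=\max\Big\{\frac{\kappa-1}{4(m+1)},\ \frac1{17}\Big(\frac{(\kappa-1)^2}{p}\Big)^{1/3},\ \frac{\sqrt{\kappa-1}}2\Big\}.$$
*There are a function on $\mathbb R^{m+1}$ satisfying Assumption 1 and a point $w_0$ such that iteration (3) with $S_k=S_k^{m,p}$ has $F_{k+1}=(1-1/\tau)^2F_k>0$ for all $k\ge m$.*

The use of a cyclic trajectory, and the geometric profile in Step 1, follow [7, Section 4.2]. The parabolic profile is the new ingredient and produces the middle term.

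*Proof.* Let $N=m+1$ and $\rho=1-1/\tau$. Index coordinates and unit vectors modulo $N$, and define the shift $Pe_j=e_{j+1}$.

*Step 1: a profile.* We find $b\in\mathbb R^N$ and $0<K\le(\kappa-1)/(2\tau)$ such that
$$\begin{gathered}b_j=\rho^j\quad(0\le j\le p),\qquad b_t\le\rho\quad(t\not\equiv0),\\ \|b\|^2\le K/2,\qquad\|b-P^tb\|^2\le K(1-b_t)\quad\text{for all }t.\end{gathered} \tag{10}$$

If $\tau$ equals the first or third term of the maximum, take $b_j=\rho^j$ for $0\le j<N$ and $K=2\tau(1-\rho^N)$. Then $K\le2\min\{N,\tau\}\le(\kappa-1)/(2\tau)$ and $\|b\|^2\le K/2$. For $0\le t<N$,
$$\|b-P^tb\|^2=(1-\rho^t)^2\sum_{j=0}^{N-t-1}\rho^{2j}+(1-\rho^{N-t})^2\sum_{j=0}^{t-1}\rho^{2j}\le K(1-\rho^t).$$

Otherwise $p=(\kappa-1)^2/(17\tau)^3$. Since $\kappa-1\le4\tau\min\{N,\tau\}$, we have $p\le\tau$ and $p\le N/2$. Let $|t|$ be the distance from $t$ to $N\mathbb Z$, and put
$$R=\sqrt{2p\tau},\qquad b_t=\min\big\{\rho^{|t|},\ (1-|t|^2/R^2)_+\big\},\qquad K=24R.$$
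Then $2K\tau=48\sqrt2\cdot17^{-3/2}(\kappa-1)<\kappa-1$. For $0\le j\le p$,
$$1-\rho^j\ge \frac{j}{\tau+j}\ge\frac{j}{2\tau}\ge\frac{j^2}{R^2},$$
so $b_j=\rho^j$. The entries of $b$ lie in $[0,1]$, and at most $3R$ of them are nonzero. Neighboring entries differ by at most $\max\{1/\tau,2/R\}=2/R$. Thus $\|b\|^2\le3R$ and
$$\|b-P^tb\|^2\le6R\min\{1,4|t|^2/R^2\}\le24R(1-b_t).$$

*Step 2: the iterates $k\ge m$.* Scaling $f$ does not change the iterates, so we may take $\mu=1/K$ and $L=\kappa/K$. Then $L-\mu\ge2\tau$. For $k\ge m$, set
$$w_k=\rho^kP^kb,\qquad g_k=\rho^ke_k,\qquad f_k=\rho^{2k}/2.$$
With $t=j-i$, direct expansion gives
$$\begin{aligned}D_{ij}&=\tfrac12(\rho^i-\rho^j)^2+\rho^{i+j}(1-b_t),\\ \|\Delta w\|^2&=(\rho^i-\rho^j)^2\|b\|^2+\rho^{i+j}\|b-P^tb\|^2,\\ \|\Delta g\|^2&=(\rho^i-\rho^j)^2+\rho^{i+j}\|e_0-e_t\|^2.\end{aligned}$$
By (10), $D_{ij}\ge\mu\|\Delta w\|^2$ and $D_{ij}\ge\|\Delta g\|^2/(2\tau)$. Moreover, $\Delta g^T\Delta w=D_{ij}+D_{ji}\ge2\mu\|\Delta w\|^2$, which implies $\|\Delta g-\mu\Delta w\|\le\|\Delta g\|$. Each term on the right of (9) is therefore at most $D_{ij}/2$.

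*Step 3: the iterates $k<m$.* Fix $c\in(\mu,L)$. For $k=m-1,\dots,0$ in turn, add the data
$$w_k=w_{k+1}+R_ke_k,\qquad g_k=cR_ke_k,\qquad f_k=cR_k^2/2.$$
The data already present are bounded. For any pair involving the new point, in either order, the two sides of (9) are therefore uniformly
$$\frac{c}{2}R_k^2+O(R_k)\qquad\text{and}\qquad\frac12\Big(\mu+\frac{(c-\mu)^2}{L-\mu}\Big)R_k^2+O(R_k).$$
The first coefficient is larger, so (9) holds for large $R_k$. Let $f$ interpolate all the data. By continuity, $f(0)=0$ and $\nabla f(0)=0$, so $F(w_k)=f_k$.

*Step 4: the data form a run.* For all $i\ge0$ and $1\le j\le p$ we have $e_{i+j}^Ts_i=0$. For $i<m$ this holds because $s_i$ is parallel to $e_i$. For $i\ge m$ the product is $\rho^i(\rho b_{j-1}-b_j)=0$. Each $g_i$ is a nonzero multiple of $e_i$, so $g_{k+1}\perp S_k^{m,p}$.

For $k<m$, the step $s_k$ is parallel to $g_k$. For $k\ge m$, the stored gradients span $e_{k+1}^\perp$, which contains $s_k$. In both cases $s_k\in S_k^{m,p}$, so $w_{k+1}$ is given by (3). ∎

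Theorems 1 and 2 establish (1). With gradients alone, the speedup is proportional to $m$ until $m\approx\kappa^{1/3}$ and then stops. For $\kappa^{1/3}\le m\le\sqrt\kappa$, retaining an $m$-fold speedup requires $p$ to be at least of order $m^3/\kappa$, and that many suffice.

The barrier comes from sliding the window. Suppose that the memory is instead emptied every $m$ iterations. Then (7) still holds, and (4) holds for all pairs within a cycle. Hence (8) applies with $J=1$ to every window inside a cycle, and $r=\min\{m,\lceil\sqrt\kappa\rceil\}$ gives the order $\kappa/m+\sqrt\kappa$. For $m\ge\sqrt\kappa$, discarding all stored gradients periodically thus improves the worst case by a factor of order $\kappa^{1/6}$.

### C. Exact Asymptotic Rate of AdaSub

Consider iteration (2) with $\eta=1$ and $S_k=S_k^{m,1}$. Define $\rho_m\ge0$ by
$$\rho_m^2=\sup\ \limsup_{k\to\infty}F_k^{1/k}.$$
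The supremum is over all dimensions, all $C^2$ functions satisfying Assumption 1, and all runs that converge to $w^\star$.

**Theorem 3.** *(a) If $m(m+1)(m+2)\le6(\kappa+m)$, then*
$$\rho_m=\frac{\kappa-1}{\kappa+m}.$$
*(b) Let $\vartheta\in(0,\pi/2)$ solve $\tan\vartheta-\vartheta=\pi/(\kappa-1)$. Then $\lim_{m\to\infty}\rho_m=\cos\vartheta$.*

*Both statements also hold for iteration (3).*

Part (a) is the Kantorovich factor when $m=1$. It shows that the coefficient of $\kappa$ in Theorem 1 is sharp. In part (b), $1-\cos^2\vartheta\sim(3\pi/\kappa)^{2/3}$ as $\kappa\to\infty$.

*Proof.* Normalize $L=1$, put $N=m+1$, and let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$. Define
$$\phi_\rho(\theta)=\cos\theta-\rho+(\kappa-1)(\cos\theta-\rho)_+ .$$
We prove two claims for $\rho\in(0,1)$, valid for both iterations.

*Claim U. If a cosine polynomial $Q\ge\phi_\rho$ of degree at most $m$ has $\langle Q\rangle\le0$, then $\rho_m\le\rho$.*

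Let $B=\nabla^2f(w^\star)^{-1}$, so that $I\preceq B\preceq\kappa I$. Both iterations have $\|s_k\|\le\|g_k\|/\mu$. By continuity of the Hessian, $s_k=B(g_{k+1}-g_k)+o(\|g_k\|)$, and the projection of $g_{k+1}$ on $S_k$ is $o(\|g_k\|)$. Fix $t>\rho$ and put $x_k=t^{-k}g_k$. It follows that
$$x_{k+1}^Tx_i=o(\|x_k\|\|x_i\|)\quad(k-m<i\le k),\qquad x_{k+1}^TB(tx_{k+1}-x_k)=o(\|x_k\|^2).$$

Let $X(\theta)=\sum_{k=k_0}^{k_1}x_ke^{\mathrm ik\theta}$ and $W=\sum_{k=k_0}^{k_1}\|x_k\|^2$. Below, $o(1)$ tends to zero as $k_0\to\infty$, uniformly in $k_1$. Parseval's identity and the preceding relations give
$$\langle\cos(j\theta)\|X\|^2\rangle=o(1)W\quad(1\le j\le m),$$
$$\langle(\cos\theta-t)X^*BX\rangle=-t\,x_{k_0}^TBx_{k_0}+o(1)W.$$
Pointwise, we have
$$(\cos\theta-t)X^*BX\le\phi_t\|X\|^2\le\big(Q-(t-\rho)\big)\|X\|^2.$$
Taking means yields $(t-\rho-o(1))W\le t\,x_{k_0}^TBx_{k_0}$. For a large fixed $k_0$, the sum $W$ thus stays bounded as $k_1\to\infty$. Hence $F_k\le\|g_k\|^2/(2\mu)=O(t^{2k})$, which proves the claim.

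*Claim L. Let $\theta_l=2\pi l/N$. If $\sum_{l=0}^m\phi_\rho(\theta_l)\ge0$, then $\rho_m\ge\rho$.*

Let $\beta_l=\kappa$ if $\cos\theta_l>\rho$, and $\beta_l=1$ otherwise. Let $B$ be the real symmetric $N\times N$ circulant matrix with eigenvalue $\beta_l$ at frequency $\theta_l$. The hypothesis says that
$$t:=\frac{B_{01}}{B_{00}}=\frac{\sum_l\beta_l\cos\theta_l}{\sum_l\beta_l}\ge\rho .$$
Move the values $1$ and $\kappa$ slightly into $(1,\kappa)$. This changes $t\in(0,1)$ arbitrarily little, so it suffices to realize the resulting $t$.

For $k\ge m$, put $g_k=t^ke_k$ and $w_k=Bg_k$, with indices of unit vectors modulo $N$. Then $e_{k+1}^Ts_k=t^k(tB_{00}-B_{01})=0$. On the quadratic $\frac12w^TB^{-1}w$, both iterations therefore map $w_k$ to $w_{k+1}$, provided that $S_k=e_{k+1}^\perp$.

It remains to reach this orbit from an empty memory. Fix $c\in(1/\kappa,1)$ and a smooth $h\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Start with
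$$f(w)=\tfrac c2\|w\|^2+\tfrac12h(\varepsilon\log\|w\|)\,w^T(B^{-1}-cI)w .$$
Its Hessian is uniformly within $O(\varepsilon)$ of a convex combination of $cI$ and $B^{-1}$. For small $\varepsilon$, the function satisfies Assumption 1 and equals $\frac12w^TB^{-1}w$ on an open ball containing the orbit. Outside a larger ball it equals $\frac c2\|w\|^2$.

For $k=m-1,\dots,0$ in turn, set $w_k=w_{k+1}+R_ke_k$ and subtract from $f$ the term
$$c\,h(\|w-w_k\|/R_k)\,w_{k+1}^T(w-w_k).$$
For large $R_k$, its support avoids both balls and all earlier modifications. Its Hessian is $O(1/R_k)$, so Assumption 1 is preserved. Near $w_k$ we now have $\nabla f(w)=c(w-w_{k+1})$, so $g_k=cR_ke_k$ and $H_k=cI$. Both iterations thus pass through $w_0,\dots,w_m$ with the required memory and then follow the orbit. This proves the claim.

*Part (a).* Let $\rho=(\kappa-1)/(\kappa+m)$, and consider the Fejér kernel
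$$\Phi(\theta)=\frac1{N^2}\sum_{i,j=0}^m\cos((i-j)\theta)\ge0,\qquad\langle\Phi\rangle=\frac1N .$$
From $1-\cos j\theta\le j^2(1-\cos\theta)$ we get $1-\Phi\le\frac{N^2-1}6(1-\cos\theta)$. The hypothesis on $m$ reads $(1-\rho)(N^2-1)\le6$. It follows that $(\cos\theta-\rho)_+\le(1-\rho)\Phi$, and hence
$$Q:=\cos\theta-\rho+(\kappa-1)(1-\rho)\Phi\ge\phi_\rho,\qquad\langle Q\rangle=0.$$
Since $\Phi(0)=1$ and $\Phi(\theta_l)=0$ for $1\le l\le m$, we have $Q=\phi_\rho$ at every node. As $\deg Q<N$, this gives $\sum_l\phi_\rho(\theta_l)=N\langle Q\rangle=0$. Both claims apply.

*Part (b).* The mean $\langle\phi_\rho\rangle$ is strictly decreasing in $\rho$. At $\rho=\cos\vartheta$ it equals
$$\frac{\kappa-1}{\pi}(\sin\vartheta-\vartheta\cos\vartheta)-\cos\vartheta=0.$$
For $\rho>\cos\vartheta$, uniform approximation of $\phi_\rho$ by cosine polynomials shows that Claim U applies for all large $m$. For $\rho<\cos\vartheta$, convergence of Riemann sums shows that Claim L applies for all large $m$. ∎

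## IV. Stochastic and Non-Convex Settings

The upper bound only needs approximate orthogonality, in the following sense.

**Lemma 2.** *If $u_j\perp v_1,\dots,v_{j-1}$ for each $j\le r$, then for each $j\le r$,*
$$\Big\|\sum_{i\le j}v_i\Big\|\le\Big(\sum_{i\le j}\|u_i\|^2\Big)^{1/2}+\sum_{i\le j}\|v_i-u_i\|.$$

*Proof.* By Pythagoras, the left side is at most $(\|\sum_{i<j}v_i\|^2+\|u_j\|^2)^{1/2}+\|v_j-u_j\|$. Now use induction and $\sqrt{(a+e)^2+c^2}\le\sqrt{a^2+c^2}+e$ for $a,e\ge0$. ∎

### A. Damping and Inexact Derivatives

Consider (2) with $\eta\in(0,1]$ and $S_k\supseteq S_k^{m,1}$. Here $H_k$ and $g_k=\nabla f(w_k)+\xi_k$ are estimates, and the subspace is built from the estimated gradients.

**Assumption 2.** *The function $f$ is $C^2$. For some $\zeta\in(0,1/2]$, almost surely for all $k$, we have $\mu I\preceq H_k\preceq LI$ and*
$$(1-\zeta)H_k\preceq\nabla^2f(w)\preceq(1+\zeta)H_k\qquad\text{for }w\in[w_k,w_k+d_k].$$

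For least squares, this asks that the sampled Hessian be a spectral approximation of the true one. For other objectives it is a local condition.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put $r=\lfloor\min\{m,\zeta^{-2},\kappa^{1/3}\}\rfloor$ and $T=\kappa/r$. Suppose that, for some $\epsilon\ge0$ and all $k$,*
$$\mathbb E\|\xi_k\|^2\le\frac{\mu\eta^2}{2640\,T}\,(\mathbb EF_k+\epsilon). \tag{11}$$
*Then $\mathbb EF_k\le3e^{-\eta k/(881T)}F_0+\epsilon$, where $T=O(\kappa/m+\zeta^2\kappa+\kappa^{2/3})$.*

No independence or unbiasedness is required. For $m\le\kappa^{1/3}$, a Hessian accuracy $\zeta\le m^{-1/2}$ preserves the $m$-fold speedup.

*Proof.* Take any $r$ consecutive iterations and relabel them $1,\dots,r$. Put
$$y_j=w_j+d_j,\qquad u_j=g_j+H_jd_j,\qquad\lambda_j^2=d_j^TH_jd_j=-g_j^Td_j,$$
$$\Lambda=\sum_{j\le r}\lambda_j^2,\qquad Z=\frac1{\mu\eta^2}\sum_{j\le r}\|\xi_j\|^2,\qquad\Sigma=\sum_{j\le r}F_j.$$
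Since $u_j\perp S_j$ and $g_j\in S_j$, we have $\|u_j\|\le\|H_jd_j\|\le\sqrt L\lambda_j$.

Let $v_j=(g_{j+1}-(1-\eta)g_j)/\eta$ for $j<r$, and let $v_r=u_r$. As $r\le m$, the vectors $v_1,\dots,v_{j-1}$ lie in $S_j$, so Lemma 2 applies. Integrating the Hessian along $d_j$ gives
$$\|v_j-u_j\|\le\zeta\sqrt L\lambda_j+\frac{\|\xi_j\|+\|\xi_{j+1}\|}\eta\quad(j<r),\qquad\|\nabla f(y_j)-u_j\|\le\zeta\sqrt L\lambda_j+\|\xi_j\|.$$
Because $r\zeta^2\le1$ and $r\le\kappa$, we have $\zeta\sum_j\lambda_j\le\sqrt\Lambda$ and $\sum_j\|\xi_j\|/\eta\le\sqrt{LZ}$. By Lemma 2 and the triangle inequality, the partial sums of the $\nabla f(y_j)$ have norm at most
$$4\sqrt{L\Lambda}+5\sqrt{LZ}\le7\sqrt{L(\Lambda+Z)}=:\Gamma.$$

Next, $y_{j+1}-y_j=d_{j+1}-(1-\eta)d_j$, so Lemma 1 applies with $z_j=y_j$ and $\ell=2\sqrt{r\Lambda/\mu}$. Since $\sqrt{\kappa r}\le T$, it gives $\sum_jF(y_j)\le53T(\Lambda+Z)$. Convexity gives $F_j\le F(y_j)+\lambda_j^2+\xi_j^Td_j$, and
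$$|\xi_j^Td_j|\le\lambda_j^2/8+2\|\xi_j\|^2/\mu.$$
Consequently,
$$\Sigma\le55T(\Lambda+Z). \tag{12}$$

Taylor's theorem, $\zeta\le1/2$ and the same bound on $\xi_j^Td_j$ give
$$F_{j+1}\le F_j-\eta\lambda_j^2/8+2\eta\|\xi_j\|^2/\mu. \tag{13}$$
Let $a=\eta/(880T)$, so that $ar\le1/880$. Summing (13) and using (12) yields $F_{r+1}\le F_1-2a\Sigma+\frac{17}8\eta Z$. From (13) we also have $\Sigma\ge r(F_{r+1}-2\eta Z)$. Hence
$$(1+ar)F_{r+1}\le F_1-a\Sigma+3\eta Z.$$

We return to the original indices. By (11) and (13), $\mathbb EF_k+\epsilon$ grows by at most a factor $1+a$ per iteration. All expectations are therefore finite, and $\mathbb EF_k-\epsilon\le2F_0$ for $k<r$. Condition (11) gives $3\eta\,\mathbb EZ\le a(\mathbb E\Sigma+r\epsilon)$, so
$$(1+ar)(\mathbb EF_{k+r}-\epsilon)\le\mathbb EF_k-\epsilon.$$
Iterating and using $\log(1+ar)\ge\eta r/(881T)$ proves the result. ∎

If the variance of one sampled gradient is at most affine in $F$, then (11) holds for any $\epsilon>0$ with a large enough fixed batch size. Theorem 4 bounds iterations, and we claim no gain in the number of samples.

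### B. Non-Convex Objectives

Let $\eta=1$, and let $d_k$ be a global minimizer of $g_k^Td+\frac12d^TH_kd+\frac M3\|d\|^3$ over $S_k\supseteq S_k^{m,1}$. By [9, Theorem 3.1], with $\alpha_k=M\|d_k\|$,
$$A_k:=V_k^TH_kV_k+\alpha_kI\succeq0,\qquad A_kV_k^Td_k=-V_k^Tg_k.$$
When $A_k$ is nonsingular, this is (2) with a particular choice of $\alpha_k$. As in [10], we test stationarity at averages of iterates.

**Theorem 5.** *Suppose that $\|\nabla^2f\|\le L$, that $\nabla^2f$ is $M$-Lipschitz with $M>0$, and that $F_0=f(w_0)-\inf f<\infty$. For every $\epsilon>0$ and $1\le r\le m+1$, some average $\bar w$ of $r$ consecutive iterates has $\|\nabla f(\bar w)\|\le\epsilon$ within*
$$r+F_0\max\Big\{\frac{8L}{r\epsilon^2},\ \frac{45r^3\sqrt M}{\epsilon^{3/2}}\Big\}$$
*iterations.*

*Proof.* Put $\lambda_j^2=-g_j^Td_j\ge0$. Taylor's theorem gives
$$f(w_j)-f(w_{j+1})\ge\tfrac12\lambda_j^2+\tfrac M3\|d_j\|^3,$$
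and shows that the projection of $g_{j+1}$ on $S_j$ has norm at most $\frac32M\|d_j\|^2$. Each eigenvalue $a$ of $A_j$ lies in $[0,L+\alpha_j]$ and so satisfies $a\le\sqrt{La}+\alpha_j$. Hence $\|g_j\|\le\sqrt L\lambda_j+M\|d_j\|^2$.

Relabel a window as $w_1,\dots,w_r$, with mean $\bar w$. Let $D=f(w_1)-f(w_{r+1})$ and $\ell=\sum_{j\le r}\|d_j\|$. Hölder's inequality gives $\ell^3\le3r^2D/M$.

Apply Lemma 2 with $v_j=g_j$, $u_1=g_1$, and $u_j$ the component of $g_j$ orthogonal to $S_{j-1}$ for $j\ge2$. This gives $\|\sum_jg_j\|\le\sqrt{2LD}+\frac52M\ell^2$. When the $g_j$ are expanded about $\bar w$, the linear terms cancel in the sum, so
$$\|\nabla f(\bar w)\|\le\sqrt{2LD}/r+3M\ell^2.$$
This is at most $\epsilon$ unless $D>\min\{r^2\epsilon^2/(8L),\ \epsilon^{3/2}/(45r^2\sqrt M)\}$. The decreases over disjoint windows sum to at most $F_0$, which gives the count. ∎

The choice $r=\min\{m,\lceil\epsilon^{-1/8}\rceil\}$ gives $O(\epsilon^{-2}/m+\epsilon^{-15/8})$ iterations for fixed $L$, $M$ and $F_0$. This improves on the order $\epsilon^{-2}$ of gradient descent. It does not reach the order $\epsilon^{-7/4}$ of restarted momentum methods [10], and we do not know whether it is sharp.

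## V. Conclusions and Future Work

We have determined, up to absolute constants, the worst-case linear rate of minimization over $m$ past gradients and fewer than $m$ past steps. Gradients alone give a speedup proportional to $m$ until the order $\kappa^{2/3}$ is reached. Past steps, or periodically emptying the memory, remove this barrier.

The lower bounds concern the rate from iteration $m$ onward, and the instances in Theorem 3 are quadratic only near the minimizer. Whether the barrier occurs on a globally quadratic function from an empty memory remains open. So do the exact value of $\rho_m$ beyond the range of Theorem 3(a) and the rate of the block-diagonal variant in [1].
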